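\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\e{\epsilon}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\D{\mathcal D}
\def\N{\mathcal N}
\def\Q{\mathcal Q}
\def\I{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Optimal switching in Kalman--Bucy models]{Optimal switching in Kalman--Bucy models:\\ the sharp worst-case rate for small observation noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite horizon optimal switching, with constant positive switching costs, when the underlying process is the signal of a multidimensional, possibly degenerate, time-invariant Kalman--Bucy model with known initial state. We find the exact worst-case order of the loss caused by observation noise of size $\e$. The loss tends to $0$ for all Lipschitz payoffs if and only if the model is left invertible. In that case, for payoffs which are $\alpha$-H\"older in space, $0\le\alpha\le1$, its worst-case order is $\e^{\min\{1/r,\,\alpha+2/(2\kappa-1)\}}$, multiplied by $\log(1/\e)$ when both exponents equal $1$. Here $r$ is the largest order of a zero at infinity of the model and $\kappa$ is its controllability index. In the Brownian problem of Olofsson, where the known bound is of order $\sqrt\e$, we obtain an explicit bound which is of order $\e e^{-2t/\e}$ at time $t$ for each fixed state and does not depend on the switching costs.
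\end{abstract}

\maketitle

\section{Introduction}

A production facility can be run in one of finitely many modes. The revenue in each mode depends on a stochastic process $X$, and every change of mode has a price. Suppose that the manager does not see $X$, but only a linear function of it corrupted by white noise of size $\e$. She will then earn less than a fully informed manager. This paper is about the size of her loss when $\e$ is small.

Optimal switching under full information is well understood, see \cite{DHP10} and the references there. The incomplete information problem was formulated, and treated numerically in the Kalman--Bucy setting, by Li, Nystr\"om and Olofsson \cite{LNO15}. The work closest to ours is that of Olofsson \cite{O18}. He considers a scalar Brownian motion $X$ and two modes with revenues $0$ and $X_t$, and shows that the value functions under full and incomplete information satisfy
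\begin{equation}\label{eq:olofsson}
0\le v_i^0(t,m)-v_i^\e(t,m)\le (T-t)\Big(\frac{4\log2-2}{\pi}\Big)^{1/2}\sqrt\e .
\end{equation}
His argument follows F\"ahrmann \cite{F78}, who obtained the order $\sqrt\e$ in a Brownian optimal stopping problem. Convergence of the values of stopping problems in Kalman--Bucy models is studied in \cite{BBDS06}. The extension of \eqref{eq:olofsson} to general Kalman--Bucy filters and general payoffs is left open in \cite{O18}.

We carry out this extension for time-invariant models and constant switching costs, with matching upper and lower bounds. Two features of the model compete. The first is the number $r$ of differentiations needed to recover the driving noise from the noiseless observation. It gives a loss of order $\e^{1/r}$, which can occur even for smooth payoffs. The second is the number $\kappa$ of integrations needed for the driving noise to reach all directions of the state space. It matters only for rough payoffs. In the model of \cite{O18} we have $r=\kappa=1$, and the order is $\e$ rather than $\sqrt\e$, both for linear and for bounded measurable payoffs.

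The proof of \eqref{eq:olofsson} compares the paths of two processes. We compare information instead. We show that, up to a translation of the signal of size $\e$, the noisy observations are worth at least as much as exact observations which arrive with a delay of order $\e^{1/r}$. The price of a delay is easy to estimate, and nothing needs to be known about the switching regions.

Several ingredients have a history. Our comparison lemma is a matrix version of Greenshtein's comparison of sequences of normal experiments \cite{G96}, see also \cite{LMS22}. The use of linear Gaussian sensors to produce prescribed error covariances appears in \cite{TKPM17}. The roles of invertibility and of the time scale $\e^{1/r}$ in filtering with small noise, and in the dual problem of cheap control, are classical \cite{KS72,JO75,SS87}. The exponent $2/(2\kappa-1)$ is familiar from Schauder estimates for degenerate Ornstein--Uhlenbeck operators \cite{L97}. Optimal stopping with delayed information is studied in \cite{Ok05}. We prove the versions of these facts that we need.

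Section \ref{sec:form} describes the problem and the assumptions. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:example} computes the rates for integrated Brownian motions, and Section \ref{sec:conclusion} sums up and lists what remains open.

\section{Problem formulation and preliminaries}\label{sec:form}

\subsection{The full information problem}
Fix $T>0$. The signal is an $\R^n$-valued solution of
\begin{equation}\label{eq:signal}
dX_s=AX_s\,ds+B\,dW_s,
\end{equation}
where $A$ and $B$ are constant matrices and $W$ is a $q$-dimensional Brownian motion. The covariance of $X_{s+h}$ given $X_s$ is
\[
Q_h=\int_0^h e^{uA}BB^\top e^{uA^\top}du .
\]
Let $\Q$ be a finite set of modes. The revenue per unit time in mode $i$ is $\psi_i(s,X_s)$, and a switch from $i$ to $j$ costs $c_{ij}$, with $c_{ii}=0$. A \emph{strategy} started in mode $i$ at time $t$ is a right-continuous $\Q$-valued step process $\mu$ on $[t,T)$, extended by $\mu_s=i$ for $s<t$, whose number of jumps $N(\mu)$ is integrable. We denote its jump times by $t\le\tau_1<\tau_2<\dots$ and its successive modes by $\gamma_0=i,\gamma_1,\dots$. Allowing several switches at the same instant would not change any of the values below, since such switches can be separated by arbitrarily short waiting times. For a filtration $\G$, always completed by the null sets, put
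\[
J(\mu;X)=\E\Big[\int_t^T\psi_{\mu_s}(s,X_s)\,ds-\sum_{k=1}^{N(\mu)}c_{\gamma_{k-1}\gamma_k}\Big],
\qquad V_i(X,\G)=\sup_\mu J(\mu;X),
\]
where the supremum is over $\G$-adapted strategies started in mode $i$ at time $t$. The full information value function $v_i^0(t,y)$ is $V_i(X,\F^X)$ when $X_t=y$ and $\F^X$ is the filtration generated by $X$.

\subsection{The incomplete information problem}
Let $X_0=x$ be known. The manager observes the $\R^d$-valued process
\begin{equation}\label{eq:obs}
d\xi^\e_s=HX_s\,ds+\e\,d\bar W_s,\qquad \xi_0^\e=0,
\end{equation}
where $H$ is a constant matrix, $\bar W$ is a Brownian motion independent of $W$, and $0<\e\le1$. Let $\F^\e$ be the filtration generated by $\xi^\e$. Since $(X,\xi^\e)$ is Gaussian, the law of $X_t$ given $\F_t^\e$ is a normal law $\N(m_t^\e,P_t^\e)$, where $P_t^\e\le Q_t$ is deterministic and does not depend on $x$.

The \emph{model restarted at $(t,m)$} consists of \eqref{eq:signal} and \eqref{eq:obs} on $[t,T]$, with $\xi^\e_t=0$ and with $X_t\sim\N(m,P_t^\e)$ independent of the later increments of $W$ and $\bar W$. This is the original model conditioned on $\F_t^\e$, with $m^\e_t=m$. In particular, conditional covariances given the observations are the same in the two models. As in \cite{LNO15,O18}, the incomplete information value function $v_i^\e(t,m)$ is $V_i(X,\F^\e)$ in the model restarted at $(t,m)$. The \emph{loss} is
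\begin{equation}\label{eq:loss}
\Delta_i^\e(t,m)=\E\big[v_i^0(t,X_t)\big]-v_i^\e(t,m),\qquad X_t\sim\N(m,P_t^\e).
\end{equation}
It compares two managers who face the same signal. Since $P_0^\e=0$, we have $\Delta_i^\e(0,m)=v_i^0(0,m)-v_i^\e(0,m)$. If the payoffs are affine in space, as in \cite{O18}, then $v_i^0(t,\cdot)$ is a supremum of affine functions, and Jensen's inequality gives $v_i^0(t,m)-v_i^\e(t,m)\le\Delta_i^\e(t,m)$ for every $t$.

\subsection{Assumptions}
The payoffs are Borel functions on $[0,T]\times\R^n$. We assume that, for some $\alpha\in[0,1]$ and $L,c>0$,
\begin{gather}
|\psi_i(s,0)|\le L,\qquad |\psi_i(s,y)-\psi_i(s,z)|\le L|y-z|^\alpha\quad\text{if }|y-z|\le1,\label{eq:payoffs}\\
\text{the $c_{ij}$ are constants with $c_{ij}\ge c$ for $i\ne j$.}\label{eq:costs}
\end{gather}
The case $\alpha=1$ includes linear payoffs, and the case $\alpha=0$ includes all bounded Borel payoffs. For all $y$ and $z$, \eqref{eq:payoffs} implies
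\begin{equation}\label{eq:growth}
|\psi_i(s,y)|\le L(2+|y|),\qquad |\psi_i(s,y+z)-\psi_i(s,y)|\le L(|z|^\alpha+|z|).
\end{equation}
About the signal we assume that
\begin{equation}\label{eq:control}
\rank B=q,\qquad \rank\,[B,AB,\dots,A^{n-1}B]=n .
\end{equation}
Every model with $B\neq0$ can be brought to this form. One replaces $W$ by a Brownian motion of dimension $\rank B$, regards $X_s-\E X_s$ as a process in the range of the matrix in \eqref{eq:control}, and absorbs $\E X_s$ into the time dependence of the payoffs.

The \emph{controllability index} $\kappa$ is the least $k$ with $\rank\,[B,\dots,A^{k-1}B]=n$. We put
\[
\beta=\frac{2}{2\kappa-1}.
\]
The second index comes from the transfer matrix $G(\lambda)=H(\lambda I-A)^{-1}B$. The model is \emph{left invertible} if $G$ has rank $q$ over the field of rational functions. In that case the Smith--McMillan form at infinity \cite{VLK82} reads
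\begin{equation}\label{eq:smith}
G(\lambda)=U_1(\lambda)\begin{pmatrix}\diag(\lambda^{-r_1},\dots,\lambda^{-r_q})\\0\end{pmatrix}U_2(\lambda),
\end{equation}
where $U_1$, $U_2$ and their inverses are real rational matrices bounded at infinity, and the integers $1\le r_1\le\dots\le r_q$ are determined by $G$. We put $r=r_q$. If the model is not left invertible we put $r=\infty$ and $\e^{1/r}=1$. For example, $r=1$ if $HB$ has rank $q$, and for $q=1$ the index $r$ is the least $k$ with $HA^{k-1}B\ne0$.

Throughout, $K\ge1$ is a constant which depends only on $A,B,H,T$ and $\alpha$, and which may change from one occurrence to the next.

\section{Main results}\label{sec:main}

For $a>0$ let
\[
\omega(a)=\begin{cases}a^{\min\{1,\alpha+\beta\}}&\text{if }\alpha+\beta\ne1,\\ a\log(e+1/a)&\text{if }\alpha+\beta=1,\end{cases}
\]
let $\omega(0)=0$, and define the rate
\[
\rho(\e)=\e^{1/r}+\omega(\e).
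\]
As $\e\to0$, this is of order $\e^{\min\{1/r,\,\alpha+\beta\}}$, except when $r=1$ and $\alpha+\beta=1$, in which case it is of order $\e\log(1/\e)$.

\begin{theorem}[Rate of convergence]\label{thm:upper}
Assume \eqref{eq:payoffs}, \eqref{eq:costs}, \eqref{eq:control} and $r<\infty$. Then, for all $\e\in(0,1]$, $t\in[0,T)$, $m\in\R^n$ and $i\in\Q$,
\begin{equation}\label{eq:upper}
0\le\Delta_i^\e(t,m)\le KL\Big(1+\frac Lc\Big)(1+|m|)^2\rho(\e).
\end{equation}
Moreover, uniformly in $m$ and in the switching costs,
\begin{equation}\label{eq:uniform}
\Delta_i^\e(t,m)\le KL(T-t)\,\e^{\alpha/(2r)} .
\end{equation}
\end{theorem}

The bound \eqref{eq:uniform} is the direct generalization of \eqref{eq:olofsson}, which it recovers, up to the constant, when $\alpha=r=1$. The main estimate is \eqref{eq:upper}. It has a better rate because a manager who pays for switching switches rarely, and errors of observation hurt her only through these few decisions. Neither bound depends on the number of modes. The rate $\rho$ cannot be improved for any model or any $\alpha$.

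\begin{theorem}[Sharpness]\label{thm:lower}
Assume \eqref{eq:control}.
\begin{enumerate}
\item[(i)] Let $r\le\infty$. There is a two mode problem, not depending on $\e$, with costs satisfying \eqref{eq:costs} and with bounded payoffs whose space derivatives of all orders are bounded, such that
\[
v_0^0(0,0)-v_0^\e(0,0)\ge K^{-1}\e^{1/r}\qquad\text{for all }\e\in(0,1].
\]
\item[(ii)] Let $r<\infty$ and $\alpha\in[0,1]$. There are a problem with at most three modes satisfying \eqref{eq:payoffs} and \eqref{eq:costs}, and a time $t\in[0,T)$, neither depending on $\e$, such that $\Delta_0^\e(t,0)\ge K^{-1}\rho(\e)$ for all small $\e$.
\end{enumerate}
\end{theorem}

In particular, for each $\alpha$, the loss tends to $0$ in all problems satisfying \eqref{eq:payoffs} and \eqref{eq:costs} if and only if the model is left invertible. For the problem of \cite{O18} our method gives explicit constants.

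\begin{theorem}[The Brownian problem]\label{thm:brownian}
Let $n=q=d=1$, $A=0$, $B=H=1$, $\Q=\{0,1\}$, $\psi_0=0$ and $\psi_1(s,y)=y$. For all positive switching costs and all $\e,t,m,i$,
\[
0\le v_i^0(t,m)-v_i^\e(t,m)\le\e\Big(1-\tanh\frac t\e\Big)\Big(|m|+\sqrt{\frac{T-t}{2\pi}}\Big).
\]
At $t=m=0$, the supremum of $v_i^0-v_i^\e$ over the switching costs is $(1+o(1))\,\e\sqrt{T/(2\pi)}$ as $\e\to0$.
\end{theorem}

Since $1-\tanh(t/\e)\le2e^{-2t/\e}$, for fixed $m$ the difference in \eqref{eq:olofsson} is $O(\e)$ at $t=0$ and exponentially small at each $t>0$.

\section{Proof of the main results}\label{sec:proofs}

We begin with upper and lower bounds for the filtering error. Next we use the upper bound to pass to a problem with delayed information, and we estimate the effect of delays and translations. The three theorems are then proved in turn.

\subsection{Stochastic filtering}
For $\ell\in\R^n$ and $h>0$ put
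\[
\|\ell\|_h^2=\sum_{k=1}^\kappa|\ell^\top A^{k-1}B|^2h^{2k-1}.
\]
By the definition of $\kappa$ we have $|\ell|\le K\|\ell\|_1$. The first lemma is standard, compare \cite{S88}.

\begin{lemma}\label{lem:gramian}
For $0<h\le T$ we have $\ell^\top Q_h\ell\ge K^{-1}\|\ell\|_h^2$ and $Q_h\ge K^{-1}h^{2/\beta}I$.
\end{lemma}

\begin{proof}
Write $\ell^\top Q_h\ell=h\int_0^1|\ell^\top e^{huA}B|^2du$ and expand the exponential to degree $\kappa-1$. All norms on the polynomials of degree at most $\kappa-1$ are equivalent, so
\[
(\ell^\top Q_h\ell)^{1/2}\ge K^{-1}\|\ell\|_h-Kh^{\kappa+1/2}|\ell|.
\]
Since $\|\ell\|_h\ge K^{-1}h^{\kappa-1/2}|\ell|$, both claims follow for small $h$. They extend to all $h\le T$ because $Q_h$ increases with $h$.
\end{proof}

\begin{proposition}\label{prop:filter}
Let $r<\infty$. There are constants $K_1,K_2$, depending only on $A,B,H,T$, such that
\[
P_s^\e\le Q_h+K_2\e^2I\quad\text{for all }s\in[0,T],\qquad\text{where }h=K_1\e^{1/r}.
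\]
\end{proposition}

\begin{proof}
We may take $x=0$. Fix $\ell\in\R^n$. If $f$ is a locally square integrable function whose values are row vectors, then
\[
\ell^\top X_s-\int_0^sf(s-u)\,d\xi_u^\e=\int_0^sg(s-u)\,dW_u-\e\int_0^sf(s-u)\,d\bar W_u,
\]
where $g(s)=\ell^\top e^{sA}B-\int_0^sf(s-u)He^{uA}B\,du$. The conditional mean minimizes the mean square error, and hence
\begin{equation}\label{eq:estimator}
\ell^\top P_s^\e\ell\le\int_0^T\big(|g|^2+\e^2|f|^2\big)\,du .
\end{equation}

By \eqref{eq:smith}, $G$ has a real rational left inverse $G^-$ with $|G^-(\lambda)|\le K|\lambda|^r$ for $|\lambda|\ge\lambda_0$, where we may take $\lambda_0\ge1+2|A|$. Let $R(\lambda)=\ell^\top(\lambda I-A)^{-1}B$. The Neumann series and $|\ell|\le K\|\ell\|_1$ give
\begin{equation}\label{eq:resolvent}
|R(\lambda)|^2\le K\sum_{k=1}^\kappa|\ell^\top A^{k-1}B|^2|\lambda|^{-2k},\qquad|\lambda|\ge\lambda_0 .
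\end{equation}
Let $F(z)=1-(1-(1+z)^{-r})^r$. For $\operatorname{Re}z\ge0$,
\[
|F(z)|\le K\min\{1,|z|^{-r}\},\qquad|1-F(z)|\le K\min\{1,|z|^r\}.
\]
Put $\delta=\e^{1/r}$. The real rational function $F(\delta\lambda)R(\lambda)G^-(\lambda)$ vanishes at infinity and has no poles in $\operatorname{Re}\lambda\ge\lambda_0$. Let $f$ be the function with this Laplace transform. Then $g$ has Laplace transform $(1-F(\delta\lambda))R(\lambda)$. We apply Plancherel's theorem to $e^{-\lambda_0u}f(u)$ and $e^{-\lambda_0u}g(u)$. Since $\e^2|\lambda|^{2r}=|\delta\lambda|^{2r}$, \eqref{eq:estimator} gives
\[
\ell^\top P_s^\e\ell\le K\int_{\operatorname{Re}\lambda=\lambda_0}\min\{1,|\delta\lambda|^{2r}\}\,|R(\lambda)|^2\,|d\lambda| .
\]
If $k\le r$, the integral of $\min\{1,|\delta\lambda|^{2r}\}|\lambda|^{-2k}$ over this line is at most
\[
\int_\R\min\{|y|^{-2k},\delta^{2k}\}\,dy\le4\delta^{2k-1}.
\]
If $k>r$, it is at most $\delta^{2r}\int|\lambda|^{-2}|d\lambda|\le K\e^2$. By \eqref{eq:resolvent} we conclude that
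\[
\ell^\top P_s^\e\ell\le K_2\big(\|\ell\|_\delta^2+\e^2|\ell|^2\big).
\]
For $h=K_1\delta$ with $K_1\ge1$ we have $\|\ell\|_h^2\ge K_1\|\ell\|_\delta^2$. If $K_1$ is large enough and $h\le T$, the claim therefore follows from Lemma \ref{lem:gramian}. If $h>T$, it follows from $P_s^\e\le Q_s\le Q_h$.
\end{proof}

\begin{lemma}\label{lem:filterlower}
Let $r\le\infty$. There is a vector $b\ne0$ such that, for $s\in[T/4,T]$ and $\e\in(0,1]$,
\begin{align}
\Var(\ell^\top X_s\mid\F_T^\e)&\ge K^{-1}\e^2|\ell|^2&&\text{for all }\ell,\label{eq:low1}\\
\ell^\top P_s^\e\ell&\ge K^{-1}\e^{1/r}&&\text{if }|\ell-b|\le|b|/2.\label{eq:low2}
\end{align}
\end{lemma}

\begin{proof}
We use an argument of Cram\'er--Rao type. For a deterministic input $\chi\in L^2(0,T;\R^q)$, let $z$ solve $z'=Az+B\chi$, $z(0)=0$. Let $s\le s'\le T$ and
\[
\Xi=\int_0^{s'}\chi^\top dW-\e^{-1}\int_0^{s'}(Hz)^\top d\bar W .
\]
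For $u\le s'$ we have $\E[X_u\Xi]=z(u)$, and therefore $\E[\xi_u^\e\Xi]=0$. Thus $\Xi$ is independent of $\F_{s'}^\e$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CR}
(\ell^\top z(s))^2\le\Var(\ell^\top X_s\mid\F_{s'}^\e)\int_0^{s'}\big(|\chi|^2+\e^{-2}|Hz|^2\big)\,du .
\end{equation}
The input $\chi(u)=B^\top e^{(s-u)A^\top}Q_s^{-1}\ell\,\I_{\{u\le s\}}$ gives $z(s)=\ell$. With $s'=T$ the integral is at most $K\e^{-2}|\ell|^2$, and \eqref{eq:low1} follows.

For \eqref{eq:low2}, choose a real rational vector $w(\lambda)$ with a finite limit $w(\infty)\ne0$, such that $Gw=O(|\lambda|^{-r})$ at infinity if $r<\infty$, and $Gw=0$ if $r=\infty$. In the first case $w$ is the last column of $U_2^{-1}$. In the second it is a null vector of $G$ times a power of $\lambda$. Let $\chi_0$ be the smooth function with Laplace transform $w(\lambda)/\lambda$, let $z_0$ be the corresponding solution, and put $b=Bw(\infty)\ne0$. As $u\to0$ we have $z_0(u)=ub+O(u^2)$. The Laplace transform of $Hz_0$ is $Gw/\lambda$, so $Hz_0(u)=O(u^r)$ if $r<\infty$, and $Hz_0=0$ if $r=\infty$.

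Let $\delta=\delta_0\e^{1/r}$, with $\delta_0\le T/4$ a small constant. Use \eqref{eq:CR} with $s'=s$ and with the input which is $0$ before time $s-\delta$ and $\chi_0(u-s+\delta)$ afterwards. Then $\ell^\top z(s)\ge\delta|b|^2/4$, while the integral is at most $K\delta$. This proves \eqref{eq:low2}.
\end{proof}

\subsection{Reduction to delayed information}
Fix $t<T$. We call $(X,\G)$ a \emph{Gaussian pair} if $X$ solves \eqref{eq:signal} on $[t,T]$, the $\sigma$-algebras $\G_s$ are generated by increasing families of random variables which are jointly Gaussian with $X$, and for every $s$ the increments of $W$ after time $s$ are independent of $\G_s\vee\F_s^X$. The \emph{error covariance} of the pair is the deterministic function $s\mapsto\Cov(X_s\mid\G_s)$.

A \emph{grid strategy} of level $l$ switches only at the times $t_k=t+k2^{-l}(T-t)$, $0\le k<2^l$. Given any strategy $\mu$, replace it by $\mu_{t_k}$ on $[t_k,t_{k+1})$. This does not increase the number of switches. As $l\to\infty$, the new strategy converges to $\mu_s$ for a.e.\ $s$, and along each path it eventually visits the same sequence of modes as $\mu$. By dominated convergence, the supremum $V_i^l(X,\G)$ over grid strategies of level $l$ increases to $V_i(X,\G)$. Backward induction on the grid and monotone convergence now show that
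\begin{equation}\label{eq:fullinfo}
V_i(X,\F^X)=\E\big[v_i^0(t,X_t)\big].
\end{equation}

The next lemma is the matrix version of Greenshtein's result \cite{G96} mentioned in the introduction.

\begin{lemma}\label{lem:compare}
Let $(X,\G)$ and $(X',\G')$ be Gaussian pairs such that $X_t$ and $X'_t$ have the same law. If $\Cov(X_s\mid\G_s)\le\Cov(X'_s\mid\G'_s)$ for all $s\in[t,T]$, then $V_i(X,\G)\ge V_i(X',\G')$.
\end{lemma}

\begin{proof}
It suffices to compare the values on a fixed grid. Put
\[
M_k=e^{-t_kA}X_{t_k},\qquad \hat M_k=\E[M_k\mid\G_{t_k}],\qquad\Lambda_k=\Cov(\hat M_k),
\]
and use primes for the second pair. The hypothesis says that $\Lambda_k\ge\Lambda_k'$. A grid strategy which takes the value $a_k$ on $[t_k,t_{k+1})$, with $a_{-1}=i$, earns
\begin{equation}\label{eq:grid}
\sum_k\E\big[\Psi_k(a_k,M_k)-c_{a_{k-1}a_k}\big],
\end{equation}
where $\Psi_k(j,y)$ is the expected revenue in mode $j$ on $[t_k,t_{k+1})$ when the signal starts from $e^{t_kA}y$ at time $t_k$. The sequence $\hat M$ is a Gaussian martingale, and both $\hat M_{k+1}-\hat M_k$ and $M_k-\hat M_k$ are independent of $\G_{t_k}$. By backward induction, the grid value is attained by a strategy $a_k=f_k(\hat M_0,\dots,\hat M_k)$ with Borel $f_k$, and it depends on $\G$ only through the matrices $\Lambda_k$. We may therefore assume that $\G_t$ contains standard normal vectors $\eta_0,\eta_1,\dots$, independent of each other and of everything else.

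We construct jointly Gaussian, $\G_{t_k}$-measurable vectors $Z_k$ such that
\begin{equation}\label{eq:induction}
\begin{gathered}
(Z_0,\dots,Z_k)\text{ has the law of }(\hat M_0',\dots,\hat M_k'),\\
\hat M_k-Z_k\text{ is independent of }(Z_0,\dots,Z_k).
\end{gathered}
\end{equation}
Start with $Z_{-1}=\E M_0$ and $\Lambda'_{-1}=0$. Given $Z_0,\dots,Z_{k-1}$, the vector $Y_k=\hat M_k-Z_{k-1}$ is centered and independent of them. Its covariance is $D_k=\Lambda_k-\Lambda'_{k-1}$. Put $C_k=\Lambda_k'-\Lambda'_{k-1}$. Since $0\le C_k\le D_k$, the pseudo-inverse $D_k^+$ satisfies $C_kD_k^+D_k=C_k$ and $C_kD_k^+C_k\le C_k$. Define
\[
Z_k=Z_{k-1}+C_kD_k^+Y_k+(C_k-C_kD_k^+C_k)^{1/2}\eta_k .
\]
The increment $Z_k-Z_{k-1}$ is centered and independent of $Z_0,\dots,Z_{k-1}$. Its covariance is $C_k$, and so is its covariance with $Y_k$. Hence $\hat M_k-Z_k=Y_k-(Z_k-Z_{k-1})$ is uncorrelated with $Z_0,\dots,Z_k$, and \eqref{eq:induction} holds.

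By \eqref{eq:induction}, $M_k-Z_k$ is also centered and independent of $Z_0,\dots,Z_k$. Its covariance must then be $\Cov(M_k)-\Lambda_k'$. Thus, for each $k$, the vector $(Z_0,\dots,Z_k,M_k)$ has the law of $(\hat M_0',\dots,\hat M_k',M_k')$. Let $f_k'$ describe an optimal grid strategy for the second pair. The $\G$-adapted strategy $a_k=f_k'(Z_0,\dots,Z_k)$ gives each term of \eqref{eq:grid} the same value as that strategy does.
\end{proof}

For $z\in\R^n$ write $X_s^z=X_s+e^{(s-t)A}z$. This process again solves \eqref{eq:signal}. Replacing $X$ by $X^z$ changes the observations by a deterministic function and leaves their filtration unchanged. In the model restarted at $(t,m)$ we therefore have
\begin{equation}\label{eq:translate}
V_i(X^z,\F^\e)=v_i^\e(t,m+z).
\end{equation}

\begin{proposition}\label{prop:reduction}
Let $r<\infty$, consider the model restarted at $(t,m)$, and let $h=K_1\e^{1/r}$. Let $\D_s$ be trivial for $s<t+h$ and equal to $\F^X_{s-h}$ for $s\ge t+h$. There is a constant $K_3$, depending only on $A,B,H,T$, such that if $\zeta\sim\N(0,K_3\e^2I)$ is independent of $X$ and $\xi^\e$, then
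\[
V_i(X^\zeta,\D)\le\E\big[v_i^\e(t,m+\zeta)\big].
\]
This remains true if $\D$ is enlarged at time $t$ by a Gaussian family independent of $(X,\zeta)$.
\end{proposition}

\begin{proof}
Choose $K_3$ so that $\Cov(e^{uA}\zeta)\ge K_2\e^2I$ for $0\le u\le T$. Let $\G_s=\F_s^\e\vee\sigma(\zeta)$. The error covariance of $(X^\zeta,\G)$ is $P_s^\e$. That of $(X^\zeta,\D)$, with or without the enlargement, is $\Cov(X_s^\zeta)$ for $s<t+h$ and $Q_h+\Cov(e^{(s-t)A}\zeta)$ for $s\ge t+h$. In the first case it obviously dominates $P_s^\e$, and in the second it does so by Proposition \ref{prop:filter}. Lemma \ref{lem:compare} gives $V_i(X^\zeta,\D)\le V_i(X^\zeta,\G)$. A $\G$-adapted grid strategy becomes $\F^\e$-adapted when the value of $\zeta$ is fixed. By Fubini's theorem and \eqref{eq:translate}, it earns at most $\E[v_i^\e(t,m+\zeta)]$.
\end{proof}

It remains to estimate the effects of the delay and of the translation. In the next two lemmas $X$ is the signal of the model restarted at $(t,m)$. We write $X^*=\sup_{t\le s\le T}|X_s|$, and note that $\E(1+X^*)^2\le K(1+|m|)^2$ because $P_t^\e\le Q_T$.

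\begin{lemma}\label{lem:delay}
For all $h,\eta>0$ there is a strategy $\nu$, adapted to the filtration $\D$ with delay $h$, such that
\[
\E N(\nu)\le\frac{KL}{c}(1+|m|)^2,\qquad
J(\nu;X)\ge V_i(X,\F^X)-\eta-\frac{KL^2}{c}(1+|m|)^2h .
\]
\end{lemma}

\begin{proof}
For $l=0,1,\dots$ let $\sigma_l=\inf\{s\ge t:|X_s|\ge l\}\wedge T$. If $\mu$ is an $\F^X$-adapted strategy, let $\mu^l$ be $\mu$ with all switches at times $\ge\sigma_l$ cancelled. By dominated convergence $J(\mu^l;X)\to J(\mu;X)$. So we can choose $\tilde\mu$ and $l_0$ with $J(\tilde\mu^{l_0};X)\ge V_i(X,\F^X)-\eta$. Let $\mu$ be the best of the strategies $\tilde\mu^0,\dots,\tilde\mu^{l_0}$. Every $\mu^l$ is one of these, so $J(\mu;X)\ge J(\mu^l;X)$ for all $l$. By \eqref{eq:costs} and \eqref{eq:growth}, the switching times of $\mu$ therefore satisfy
\[
c\,\E\,\#\{k:\tau_k\ge\sigma_l\}\le KL\,\E\big[(1+X^*)\I_{\{X^*\ge l\}}\big].
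\]
We have $\tau_k\ge\sigma_l$ for every $l\le|X_{\tau_k}|$, hence for at least $(1+|X_{\tau_k}|)/2$ values of $l$. Summing over $l$ gives
\begin{equation}\label{eq:count}
\E\sum_{k=1}^{N(\mu)}(1+|X_{\tau_k}|)\le\frac{KL}{c}(1+|m|)^2 .
\end{equation}
Put $\nu_s=\mu_{s-h}$. This strategy is $\D$-adapted, and it makes no more switches and pays no more switching costs than $\mu$. It differs from $\mu$ only on the intervals $[\tau_k,\tau_k+h)$. By \eqref{eq:growth} and the strong Markov property,
\begin{align*}
J(\mu;X)-J(\nu;X)&\le2L\,\E\sum_{k=1}^{N(\mu)}\int_{\tau_k}^{(\tau_k+h)\wedge T}(2+|X_s|)\,ds\\
&\le KLh\,\E\sum_{k=1}^{N(\mu)}(1+|X_{\tau_k}|).
\end{align*}
Both claims now follow from \eqref{eq:count}.
\end{proof}

\begin{lemma}\label{lem:shift}
If $(X,\G)$ is a Gaussian pair, $\mu$ is a $\G$-adapted strategy and $z\in\R^n$, then
\[
|J(\mu;X^z)-J(\mu;X)|\le KL\,(1+\E N(\mu))\,\big(\omega(|z|)+|z|\big).
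\]
\end{lemma}

\begin{proof}
For $|z|\ge1$ this follows from \eqref{eq:growth}, so let $|z|<1$. The differences $D_j(s)=\psi_j(s,X_s^z)-\psi_j(s,X_s)$ are bounded by $KL|z|^\alpha$, and
\begin{equation}\label{eq:telescope}
\int_t^TD_{\mu_s}(s)\,ds=\int_t^TD_i(s)\,ds+\sum_{k=1}^{N(\mu)}\int_{\tau_k}^T\big(D_{\gamma_k}(s)-D_{\gamma_{k-1}}(s)\big)\,ds .
\end{equation}
Let $\tau$ be a stopping time of $\F=\G\vee\F^X$, and let $0<u\le T-\tau$. Given $\F_\tau$, the vector $X_{\tau+u}$ is normal with covariance $Q_u$. By Lemma \ref{lem:gramian} its law has $\N(0,a^2I)$ as a convolution factor, where $a=K^{-1}u^{1/\beta}$. If $\eta$ is standard normal, the gradient of $y\mapsto\E\psi_j(s,y+a\eta)$ equals
\[
a^{-1}\E\big[(\psi_j(s,y+a\eta)-\psi_j(s,y))\,\eta\big],
\]
which by \eqref{eq:growth} is bounded by $KLa^{\alpha-1}$. Consequently
\[
\Big|\E\Big[\int_\tau^TD_j(s)\,ds\Bigm|\F_\tau\Big]\Big|\le KL\int_0^T\min\big\{|z|^\alpha,|z|u^{-(1-\alpha)/\beta}\big\}\,du\le KL\,\omega(|z|),
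\]
where the last step follows by splitting the integral at $u=|z|^\beta$. We apply this to each term in \eqref{eq:telescope}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
By \eqref{eq:fullinfo}, $\Delta_i^\e(t,m)=V_i(X,\F^X)-V_i(X,\F^\e)$, and this is non-negative by Lemma \ref{lem:compare}. Let $h$, $\D$ and $\zeta$ be as in Proposition \ref{prop:reduction}, and abbreviate $\Gamma=L(1+L/c)(1+|m|)^2$. The function $\omega$ is increasing and $\omega(a)/a$ is non-increasing, so $\omega(a\e)\le(1+a)\omega(\e)$. Since also $\e\le\omega(\e)$,
\begin{equation}\label{eq:zeta}
\E\big[(1+|\zeta|)(\omega(|\zeta|)+|\zeta|)\big]\le K\omega(\e).
\end{equation}

Take $\nu$ from Lemma \ref{lem:delay}. The pair $(X,\nu)$ is independent of $\zeta$, so Lemma \ref{lem:shift} and \eqref{eq:zeta} give $J(\nu;X^\zeta)\ge J(\nu;X)-K\Gamma\omega(\e)$. Letting $\eta\to0$ we get
\begin{equation}\label{eq:step1}
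V_i(X,\F^X)\le V_i(X^\zeta,\D)+K\Gamma\rho(\e).
\end{equation}
In the supremum \eqref{eq:translate} it is enough to consider strategies which do at least as well as never switching. By \eqref{eq:costs} and \eqref{eq:growth} these satisfy $\E N(\mu)\le K(L/c)(1+|m|+|z|)$. Lemma \ref{lem:shift} then gives
\[
v_i^\e(t,m+z)\le v_i^\e(t,m)+K\Gamma(1+|z|)\big(\omega(|z|)+|z|\big),
\]
and by \eqref{eq:zeta}
\begin{equation}\label{eq:step2}
\E\big[v_i^\e(t,m+\zeta)\big]\le v_i^\e(t,m)+K\Gamma\omega(\e).
\end{equation}
Now \eqref{eq:step1}, Proposition \ref{prop:reduction} and \eqref{eq:step2} prove \eqref{eq:upper}.

For \eqref{eq:uniform}, let $X'$ solve \eqref{eq:signal}, started from an independent copy of $X_t$ and driven by the following Brownian motion $W'$. On $[t,t+h]$ its increments are independent of everything else, and afterwards $dW'_s=dW_{s-h}$. Then $X'$ has the law of $X$. Since $\rank B=q$, the increments of $W$ are $\F^X$-adapted, so $X'$ is adapted to $\D$ enlarged as in Proposition \ref{prop:reduction}. We have
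\[
X_s=e^{(s-t)A}X_t+B(W_s-W_t)+\int_t^sAe^{(s-u)A}B(W_u-W_t)\,du,
\]
and likewise for $X'$. Also $\E|(W_u'-W_t')-(W_u-W_t)|^2\le2qh$, and $|P_t^\e|\le K\e^{1/r}$ by Proposition \ref{prop:filter}. Hence $\E|X_s'-X_s^\zeta|^2\le K\e^{1/r}$, and \eqref{eq:growth} gives
\[
V_i(X,\F^X)=V_i(X',\F^{X'})\le V_i(X^\zeta,\D)+KL(T-t)\e^{\alpha/(2r)} .
\]
By \eqref{eq:growth} and \eqref{eq:translate}, $\E[v_i^\e(t,m+\zeta)]\le v_i^\e(t,m)+KL(T-t)\e^\alpha$. Proposition \ref{prop:reduction} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower} (i)}
We design a problem in which the manager is rewarded for switching exactly when a scalar martingale hits a curve. Let $x=0$, $\ell\in\R^n$, $a>0$ and $0<h\le T/4$, and put $\mathcal I=[T/2-h,T/2]$. The process $S_s=\ell^\top e^{(T/2-s)A}X_s$ is a continuous Gaussian martingale with
\[
d\langle S\rangle_s=\vartheta(s)\,ds,\qquad\vartheta(s)=|\ell^\top e^{(T/2-s)A}B|^2 .
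\]
Let $\phi$ be the continuous function which is $0$ before $\mathcal I$, affine on $\mathcal I$ and $\pi$ after $\mathcal I$. Define
\[
g(s,y)=a\big(\sin\phi(s)\sin y-\cos\phi(s)\big)^2,\qquad f=\partial_sg+\tfrac12\vartheta\,\partial_{yy}g .
\]
Outside $\mathcal I$ we have $g=a$ and $f=0$. Consider the problem with $\Q=\{0,1\}$ and
\begin{gather*}
\psi_0=0,\qquad\psi_1(s,y)=f\big(s,\ell^\top e^{(T/2-s)A}y\big)+\I_{\{s>T/2\}},\\
c_{01}=T/2,\qquad c_{10}=T\sup|\psi_1|,
\end{gather*}
started in mode $0$. Cancelling all switches after the first never lowers the profit. We may thus identify a strategy with its switching time $\tau$, where $\tau=T$ if there is no switch. By It\^o's formula it earns
\[
\E\big[\big(a-g(\tau,S_\tau)-(\tau-T/2)^+\big)\I_{\{\tau<T\}}\big]\le a-\E g(\tau,S_\tau),
\]
with equality if $\tau\le T/2$. The continuous process $\sin\phi(s)\sin S_s-\cos\phi(s)$ moves from $-1$ to $1$ during $\mathcal I$. A fully informed manager can switch at its first zero, so $v_0^0(0,0)=a$.

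We turn to incomplete information. If $\sin\phi(s)\le1/2$, then $g(s,\cdot)\ge a(\sqrt3-1)^2/4\ge a/8$. Otherwise the conditional mean of $g(s,S_s)$ is at least $a/4$ times the conditional variance of $\sin S_s$. In both cases
\[
\E[g(s,S_s)\mid\F_s^\e]\ge\frac a8\Var(\sin S_s\mid\F_s^\e).
\]
For $Z\sim\N(y,\sigma^2)$ a direct calculation gives
\[
\Var(\sin Z)=\tfrac12(1-e^{-\sigma^2})(1+e^{-\sigma^2}\cos2y).
\]
Put $\hat S_s=\E[S_s\mid\F_s^\e]$ and $p=\inf_{s\in\mathcal I}\Var(S_s\mid\F_s^\e)$. Since $g=a$ outside $\mathcal I$, we obtain for every $s\in[0,T]$ that
\[
\E[g(s,S_s)\mid\F_s^\e]\ge\frac a{16}(1-e^{-p})\max\big\{1-e^{-p},\I_{\{|\hat S_s|\le\pi/4\}}\big\}.
\]
It suffices to consider grid strategies, for which $\tau$ takes finitely many values. Summing over these values we find
\begin{equation}\label{eq:generic}
\Delta_0^\e(0,0)\ge\frac a{16}(1-e^{-p})\max\Big\{1-e^{-p},\,\P\Big(\sup_{s\le T}|\hat S_s|\le\frac\pi4\Big)\Big\}.
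\end{equation}

Now take $a=1$ and $\ell=b$, the vector from Lemma \ref{lem:filterlower}, and fix $h$ so small that $|e^{uA^\top}b-b|\le|b|/2$ for $0\le u\le h$. The problem does not depend on $\e$, and its payoffs have the required regularity. By \eqref{eq:low2}, $p\ge K^{-1}\e^{1/r}$. The process $\hat S$ is a continuous Gaussian martingale started at $0$, with variance at most $\Var S_T$. It is thus a Brownian motion run with a deterministic clock which is bounded uniformly in $\e$, and the probability in \eqref{eq:generic} is at least $K^{-1}$. This proves (i). \qed

\begin{remark}\label{rem:timezero}
By the definition of $\kappa$ there is a unit vector $\ell_*$ with $\ell_*^\top A^kB=0$ for $0\le k\le\kappa-2$. It satisfies
\begin{equation}\label{eq:deep}
|\ell_*^\top e^{uA}B|\le K|u|^{\kappa-1}\qquad\text{for bounded }u .
\end{equation}
For small $\e$, take $\ell=\ell_*/\e$, $h=\e^\beta$ and $a=\e^{\alpha+\beta}$ in the construction above. Then $\vartheta\le K/h$ on $\mathcal I$, so $|f|+|\partial_yf|\le K\e^\alpha$. Hence \eqref{eq:payoffs} and \eqref{eq:costs} hold with $L$ and $c$ independent of $\e$. By \eqref{eq:low1} we have $p\ge K^{-1}$, and \eqref{eq:generic} gives $\Delta_0^\e(0,0)\ge K^{-1}\e^{\alpha+\beta}$. The power $\e^{\alpha+\beta}$ is therefore needed in \eqref{eq:upper} already at $t=0$. These payoffs depend on $\e$, unlike those in the next proof.
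\end{remark}

\subsection{Proof of Theorem \ref{thm:lower} (ii)}
If $\omega(\e)=O(\e^{1/r})$, the claim follows from (i). This is the case if $\alpha+\beta>1$, and also if $\kappa\le r$, since then $\beta>1/r$. In the remaining case we have $r<\kappa$, $\alpha+\beta\le1$ and $\rho(\e)\le K\omega(\e)$. In particular $\beta\le2/3$. We design a problem in which the manager must quickly guess the sign of $\ell_*^\top X_t$.

Consider the model restarted at $(t,m)=(T/2,0)$, and let $S_s=\ell_*^\top e^{(t-s)A}X_s$. This is a continuous Gaussian martingale. By Lemma \ref{lem:gramian} and \eqref{eq:deep},
\begin{equation}\label{eq:Svar}
\Var(S_{s+u}-S_s)\ge K^{-1}u^{2/\beta},\qquad\sigma(u)^2:=\Var(S_{t+u}-S_t)\le Ku^{2/\beta}.
\end{equation}
Put $\varphi(y)=\sgn(y)\min\{|y|,1\}^\alpha$ and
\[
\Phi(s,y)=\E\int_s^T\varphi(y+S_u-S_s)\,du,\qquad U(y)=\Phi(t,y).
\]
The function $U$ is odd and non-decreasing. Since $|\varphi|\le1$ and $\beta<1$, the first bound in \eqref{eq:Svar} gives, as in the proof of Lemma \ref{lem:shift},
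\[
|\Phi(s,y)-\Phi(s,y')|\le K\int_0^T\min\{1,|y-y'|u^{-1/\beta}\}\,du\le K|y-y'|^\beta .
\]
Furthermore $|U(y)-\E\Phi(s,y+S_s-S_t)|\le s-t$, so the second bound in \eqref{eq:Svar} gives $|U(y)-\Phi(s,y)|\le K(s-t)$. For a stopping time $\tau\in[t,T]$, the Burkholder--Davis--Gundy inequality yields $\E|S_\tau-S_t|^\beta\le K\E[\sigma(\tau-t)^\beta]\le K\E(\tau-t)$. Altogether there is a constant $K_4$, independent of $\e$ and $\tau$, such that
\begin{equation}\label{eq:wait}
\E|\Phi(\tau,S_\tau)-U(S_t)|\le K_4\E(\tau-t).
\end{equation}

Let $\Q=\{-1,0,1\}$, let every switch cost $T$, and put
\[
\psi_0=-(K_4+2),\qquad\psi_{\pm1}(s,y)=\pm\varphi\big(\ell_*^\top e^{(t-s)A}y\big).
\]
This problem satisfies \eqref{eq:payoffs} and \eqref{eq:costs} and does not depend on $\e$. We start in mode $0$. If there are switches after the first, cancelling them saves at least $T$ and loses at most $2(T-t)=T$ in revenue. So it suffices to consider one switch, at a time $\tau$, to a mode $\gamma=\pm1$. If there is no switch we set $\tau=T$ and $\gamma=1$. Since $T\I_{\{\tau=T\}}\le2(\tau-t)$, \eqref{eq:wait} shows that such a strategy earns
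\[
\E\big[\gamma\Phi(\tau,S_\tau)-(K_4+2)(\tau-t)-T\I_{\{\tau<T\}}\big]\le\E[\gamma U(S_t)]-T .
\]
A fully informed manager can switch at once to the mode given by the sign of $S_t$, and earn $\E|U(S_t)|-T$. Hence
\begin{equation}\label{eq:guess}
\Delta_0^\e(t,0)\ge\inf_\gamma\E\big[|U(S_t)|-\gamma U(S_t)\big]\ge2U(\e)\inf_\gamma\P(\gamma S_t\le-\e),
\end{equation}
where $\gamma$ ranges over $\F_T^\e$-measurable signs.

By Proposition \ref{prop:filter}, \eqref{eq:deep} and $2\kappa-1>2r$,
\[
\E S_t^2=\ell_*^\top P_t^\e\ell_*\le K\e^{(2\kappa-1)/r}+K\e^2\le K\e^2 .
\]
Thus $|\E[S_t\mid\F_T^\e]|\le K\e$ with probability at least $1/2$. By \eqref{eq:low1}, the conditional law of $S_t$ given $\F_T^\e$ is normal with variance at least $K^{-1}\e^2$. It follows that the last infimum in \eqref{eq:guess} is at least $K^{-1}$.

It remains to bound $U(\e)=\int_0^{T/2}\E\varphi(\e+\sigma(u)\eta)\,du$ from below, where $\eta$ is standard normal. For $\sigma>0$,
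\[
\E\varphi(\e+\sigma\eta)=\sqrt{\frac2\pi}\,e^{-\e^2/(2\sigma^2)}\int_0^\infty\varphi(\sigma y)\,e^{-y^2/2}\sinh\Big(\frac{\e y}{\sigma}\Big)dy\ge0 .
\]
If $\e\le\sigma\le1$, the range $1\le y\le2$ contributes at least $K^{-1}\e\sigma^{\alpha-1}$. By \eqref{eq:Svar} we get, for small $\e$,
\[
U(\e)\ge K^{-1}\e\int_{K\e^\beta}^{1/K}u^{-(1-\alpha)/\beta}\,du\ge K^{-1}\omega(\e).
\]
Together with \eqref{eq:guess} this proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:brownian}}
In this model $P_s^\e=\e\tanh(s/\e)$, see \cite{O18}. Put $h=\e-P_t^\e$. The signal restarted at $(t,m)$ can be written as $X_s=Z_s+\zeta$, where $Z_s=m+W_s-W_t$ and $\zeta\sim\N(0,P_t^\e)$ is independent of $Z$. The payoffs are linear, so $V_i(X,\F^Z)=v_i^0(t,m)$. Let $\G_s=\F^Z_{(s-h)\vee t}$. The error variances of $(X,\F^Z)$, $(X,\F^\e)$ and $(X,\G)$ are, in this order,
\[
P_t^\e\le P_s^\e\le P_t^\e+\min\{h,s-t\}.
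\]
By Lemma \ref{lem:compare}, $v_i^0(t,m)\ge v_i^\e(t,m)\ge V_i(X,\G)$.

Let $\mu$ be $\F^Z$-adapted and put $\nu_s=\mu_{(s-h)\vee t}$ for $s\ge t$. The strategy $\nu$ is $\G$-adapted and pays no more switching costs than $\mu$. The expected revenue rate of $\mu$ at time $s$ is $F(s)=\E[Z_s\I_{\{\mu_s=1\}}]$. Since $Z$ is a martingale, that of $\nu$ is $F((s-h)\vee t)$. Therefore
\[
J(\mu;X)-J(\nu;X)\le\int_{(T-h)\vee t}^T\big(F(s)-F(t)\big)\,ds .
\]
We have $F(s)\le\E Z_s^+\le m^++\sqrt{(T-t)/(2\pi)}$ and $F(t)\ge-m^-$, and the stated bound follows.

Finally let $t=m=0$. As the switching costs tend to $0$, $v_i^0(0,0)$ tends to $\int_0^T\E Z_s^+ds$ and $v_i^\e(0,0)$ tends to $\int_0^T\E(m_s^\e)^+ds$. Indeed, these integrals are upper bounds, and they are approached by grid strategies which follow the sign of $Z$ and of $m^\e$ respectively. Since $m_s^\e\sim\N(0,s-P_s^\e)$, the difference of the limits is
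\[
\frac1{\sqrt{2\pi}}\int_0^T\big(\sqrt s-\sqrt{s-P_s^\e}\big)\,ds\ge\frac{\e}{\sqrt{2\pi}}\int_0^T\frac{\tanh(s/\e)}{2\sqrt s}\,ds .
\]
The right-hand side equals $(1+o(1))\,\e\sqrt{T/(2\pi)}$, which matches the upper bound. \qed

\section{An example}\label{sec:example}

Let $X^1$ be a scalar Brownian motion and let $dX_s^{k+1}=X_s^k\,ds$ for $1\le k<n$. One may think of $X^1$ as a price and of $X^2$ as its accumulated value. Suppose that the manager observes the component $X^j$ in white noise. Then $G(\lambda)=\lambda^{-j}$, so $r=j$ and $\kappa=n$. Table \ref{tab:rates} lists the worst-case order of the loss given by Theorems \ref{thm:upper} and \ref{thm:lower}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
$(n,j)$ & $\alpha=0$ & $\alpha=1/3$ & $\alpha=1$\\ \hline
$(1,1)$ & $\e$ & $\e$ & $\e$\\ \hline
$(2,1)$ & $\e^{2/3}$ & $\e\log(1/\e)$ & $\e$\\ \hline
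$(2,2)$ & $\e^{1/2}$ & $\e^{1/2}$ & $\e^{1/2}$\\ \hline
$(3,1)$ & $\e^{2/5}$ & $\e^{11/15}$ & $\e$\\ \hline
$(3,2)$ & $\e^{2/5}$ & $\e^{1/2}$ & $\e^{1/2}$\\ \hline
$(3,3)$ & $\e^{1/3}$ & $\e^{1/3}$ & $\e^{1/3}$\\ \hline
\end{tabular}
\medskip
\caption{Worst-case order of the loss for integrated Brownian motions.}
\label{tab:rates}
\end{table}

When the last component is observed, the noise acts like a delay and the regularity of the payoffs does not affect the rate. When $j<n$, the components beyond $X^j$ are estimated by integrating the observations, and their errors are of size $\e$. Lipschitz payoffs turn these errors into a loss of at most order $\e$, but rough payoffs can amplify them.

\section{Summary and conclusion}\label{sec:conclusion}

For time-invariant Kalman--Bucy models with known initial state, on a finite horizon and with constant positive switching costs, we have characterized when the loss from noisy observations vanishes with the noise and found its exact worst-case order. The order depends only on the indices $r$ and $\kappa$ and on the H\"older exponent of the payoffs. Sharpness refers to the class \eqref{eq:payoffs}, and an individual problem may converge faster. Our extremal payoffs depend on time, and we do not know whether the term $\omega(\e)$ is needed for time-independent payoffs. State-dependent switching costs are not covered. Neither are non-linear filters, for which a substitute for the Gaussian comparison in Lemma \ref{lem:compare} would be required.

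\end{document}
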